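\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Dimensionality determination under local alternatives: the exact identification boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
When a regression has a few dominating indices and several weak ones, estimates of its structural dimension tend to be too small. We determine how much of this underdetermination is unavoidable. Consider local models $Y_n=G(B_1^\top X)+C_ng(B_1^\top X,B_2^\top X)+\varepsilon$ with normal covariates and errors, a divergent number $p=O(\sqrt n)$ of covariates, and $nC_n^2/p\to\lambda$. For all but finitely many $\lambda$, the number of dimensions that can be identified is exactly the number of dominating indices plus the rank of the greatest maximizer of an explicit log-determinant functional. One thresholding criterion attains this number without knowing $G$, $g$ or $C_n$. No procedure can exceed it, because the model is contiguous to a local model with that many indices. The range of $p$ is the largest for which this contiguity holds. Both models in the comparison may contain directions that are only partly estimable, and the proof handles them by deleting the unidentifiable directions from the covariates.

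\section{Introduction}

This paper concerns a question that arises in sufficient dimension reduction and in model checking for regressions. Let $X\in\R^p$ be the covariates and $Y$ a scalar response. The central mean subspace $S_{E(Y|X)}$ is the smallest subspace such that $E(Y|X)$ depends only on the projection of $X$ onto it (Cook and Li, 2002). Its dimension $q$ is the structural dimension.

Most estimates of $q$ inspect the spectrum of a target matrix. They include sequential tests (Li, 1991), information criteria (Zhu et al., 2006), ridge ratios (Xia et al., 2015) and the ladle (Luo and Li, 2016). Zhu, Wang and Zhu (2016) stressed that such criteria often return too small a value when some eigenvalues dominate. Huang et al. (2023) showed that the eigenvalues of sliced inverse regression can decay very quickly.

The difficulty is clearest in the local models
\begin{equation}\label{model}
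Y_n=G(B_1^\top X)+C_n\,g(B_1^\top X,B_2^\top X)+\varepsilon,\qquad C_n\downarrow0,
\end{equation}
where $(B_1,B_2)$ has $q_1+r$ orthonormal columns. Adaptive-to-model tests (Guo et al., 2016; Tan and Zhu, 2019) owe their omnibus property to noticing the directions $B_2$. Zhu, Wang and Zhu (2016) therefore asked for which $C_n$ the dimension of (\ref{model}) can be identified and for which it cannot. Their Theorem~3.3 treats one criterion with $p$ fixed. It uses a rank condition on the target matrix and ridges that depend on $C_n$. It leaves open whether underdetermination is a defect of particular criteria or a limit on all of them, and what happens when $p$ diverges.

The closest results for divergent $p$ are of three kinds. The first concerns estimation with a known link. Barbier et al. (2019) and Aubin et al. (2018) gave formulas for Bayes errors, and Troiani et al. (2024) and Krzakala et al. (2026) found thresholds for message passing and spectral methods. Defilippis et al. (2026) expanded the single-index formula at low signal strength and obtained the order of the recovery threshold. The scalar case of our functional appears in that expansion. The second kind gives sharp thresholds for testing spiked matrices or tensors against pure noise (Onatski et al., 2013; El Alaoui et al., 2020; Jagannath et al., 2020). The third compares two structured models. Here Skeja et al. (2026) obtained sharp thresholds for counting communities, within the class of low-degree polynomial tests. To our knowledge, no sharp threshold over all procedures was known for deciding between $k$ and more than $k$ indices under a general link.

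We answer the question on the scale $C_n\asymp\sqrt{p/n}$, the usual estimation error of a target matrix. If $nC_n^2/p\to\lambda$, the identifiable dimension is
\[
q_1+\rank Q_\lambda,\qquad Q_\lambda=\mathop{\rm arg\,max}_{0\preceq Q\prec I_r}\{\lambda\,\xi(Q)+\tr Q+\log\det(I_r-Q)\},
\]
where $\xi$ is a correlation function of $g$ defined in Section~3. The result has the following features.
\begin{enumerate}
\item Every dimension has its own threshold, and the upper and lower bounds agree, constants included. No coverage, additivity or convexity condition is imposed on $g$.
\item The lower bound is a contiguity statement. Any procedure that avoids overdetermination in a certain smaller local model misses the remaining dimensions with probability tending to one.
\item The upper bound is attained by a single criterion, whose probability of overdetermination is bounded in finite samples for all regressions with normal covariates.
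\item The thresholds cannot in general be found by treating the identifiable directions as known. In one example that device gives $6.29$, while the threshold is $10.81$.
\end{enumerate}

The paper is organized as follows. Section~2 reviews the results that we use. Section~3 defines the boundary, constructs the criterion and states the lower bound. Section~4 computes examples, and Section~5 discusses limitations. The conditions and proofs are in the appendix.

\section{A Brief Review on Gaussian Channels}

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the positive semidefinite order. A \emph{frame} is a matrix with orthonormal columns. The letter $N$ denotes an array of independent standard normal variables, drawn afresh at each occurrence.

\subsection{Information and Estimation Error}

Suppose a random parameter $\theta$ is observed through $\sqrt p\,s(\theta)+N$. The \emph{free energy} is $p^{-1}$ times the expected log-likelihood ratio against pure noise. It equals $E|s(\theta)|^2/2$ minus $p^{-1}$ times the mutual information. If $\theta'$ is drawn from the posterior given data $\cF$, then $(\theta',\cF)$ has the law of $(\theta,\cF)$. The minimum mean squared error is thus $\mmse\{s(\theta)|\cF\}=E|s(\theta)|^2-E\langle s(\theta),s(\theta')\rangle$. For a further observation $S=\sqrt{\delta p}\,s(\theta)+N$, the identity of Guo et al. (2005) gives
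\begin{equation}\label{immse}
\tfrac12\delta p\,\mmse\{s(\theta)|\cF,S\}\le I(\theta;S|\cF)\le\tfrac12\delta p\,\mmse\{s(\theta)|\cF\}.
\end{equation}

\subsection{Finite-Rank Tensors}

We use Theorem~1.1 of Chen et al. (2022). Let $\mathbf X$ be a random $p\times d$ matrix with $|\mathbf X|^2\le pd$, and let $\mathbf A$ be a fixed matrix with $d^m$ rows. For $u\ge0$ and $\Lambda\succeq0$, observe
\[
\sqrt{2u/p^{m-1}}\;\mathbf X^{\otimes m}\mathbf A+N\quad\mbox{and}\quad\mathbf X(2\Lambda)^{1/2}+N.
\]
Let $\mathsf F_p(u,\Lambda)$ be $p^{-1}$ times the log-likelihood ratio against pure noise. Suppose that $E\mathsf F_p(0,\cdot)$ converges pointwise to a $C^1$ function $\psi_0$, and that the supremum of $|\mathsf F_p-E\mathsf F_p|$ over each compact set tends to zero in $L^2$. Then
\begin{equation}\label{cmx}
\lim_{p\to\infty}E\mathsf F_p(1/2,0)=\sup_{\Theta\succeq0}\inf_{\Lambda\succeq0}\Big\{\psi_0(\Lambda)-\langle\Theta,\Lambda\rangle+\tfrac12\langle\mathbf A\mathbf A^\top,\Theta^{\otimes m}\rangle\Big\}.
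\end{equation}
This formula determines log-likelihoods up to $o(p)$. A lower bound for dimension determination needs them up to $O(1)$, and that is the main work below.

\section{The Identification Boundary}

\subsection{The Motivation and the Thresholds}

Let $W\sim N(0,I_{q_1})$ and $Z\sim N(0,I_r)$ be independent. Two kinds of perturbation carry no first-order evidence of a new direction. A function of $w$ alone changes the link $G$, and a function $\nabla G(w)^\top Tz$ tilts $B_1$. We remove both by orthogonal projection:
\begin{equation}\label{proj}
\tilde g=\Pi_Gg=g(w,z)-\bar g(w)-\nabla G(w)^\top Tz,
\end{equation}
where $\bar g(w)=Eg(w,Z)$ and $T=\{E\nabla G\nabla G^\top\}^{-1}E\{\nabla G(W)g(W,Z)Z^\top\}$. For jointly normal standard vectors $Z,Z'$, independent of $W$, with $EZZ'^\top=R$, put
\[
\xi(R)=E\{\tilde g(W,Z)\tilde g(W,Z')\}.
\]
Define
\begin{equation}\label{potential}
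\Phi_\lambda(Q)=\lambda\,\xi(Q)+\tr Q+\log\det(I-Q),\qquad0\preceq Q\prec I.
\end{equation}
The matrix $Q$ plays the role of the inner products between $B_2$ and a posterior draw of it. The first term is the gain in fit, and the other two are the cost of alignment in $p$ dimensions.

For a subspace $\cU\subseteq\R^r$ we choose coordinates $z=(u,v)$ along $\cU$ and $\cU^\perp$. We write $Z=(U,V)$, and $E_V$ for integration over $V$ alone. Conditions A1--A3 are listed in the appendix.

\begin{theorem}\label{t1}
Under Condition A2, $\Phi_\lambda$ has a greatest maximizer $Q_\lambda$ in the order $\preceq$, and $Q_\lambda$ is nondecreasing in $\lambda$. The thresholds
\[
\lambda_j=\inf\{\lambda>0:\rank Q_\lambda\ge j\}\in[0,\infty],\qquad j=1,\ldots,r,
\]
have the following properties.
\begin{itemize}
\item[(I)] $\lambda_j<\infty$ if and only if $j\le\rank E(\nabla_z\tilde g\,\nabla_z\tilde g^\top)$.
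\item[(II)] $\lambda_j>0$ if and only if $E\{V\tilde g(W,Z)|W,U\}=0$ for some subspace $\cU$ of dimension less than $j$.
\end{itemize}
\end{theorem}

Positive thresholds thus occur when some directions show no linear trend even after the others are given. Symmetric regressions, a familiar blind spot of inverse regression, are of this type.

\subsection{Criterion Construction}

Zhu, Wang and Zhu (2016, Section~6) raised the possibility of a second round of selection among directions already chosen. Our criterion has such a round, on fresh observations. The first round produces a long list of candidate frames. The second counts singular values above a threshold that grows with the position in the list.

For each Euclidean space fix a countable dictionary of smooth compactly supported functions, dense among such functions in the $C^1$ norm. A \emph{specification} $a$ consists of positive integers $d,d',L$, a rational $\beta\in(0,1/3)$, and dictionary functions $f$ and $\psi=(\psi_1,\ldots,\psi_m)^\top$ on $\R^{d+d'}$. Let $\varphi(s)$ be the matrix with columns $s\psi_i(s)-\nabla\psi_i(s)$, rescaled by a constant so that its entries are bounded by one. Split the sample into parts $I_1,I_2,I_3$, with $n_3=\lfloor\beta n\rfloor$ observations in each of $I_1$ and $I_3$.

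\begin{enumerate}
\item[S1.] Consider the functions $G_0(M^\top x)$, where $M$ is a $p\times d$ frame, $|G_0(0)|\le L$, and the derivative tensors of $G_0$ of orders $1,\ldots,2d$ have norm at most $L$. Take a smallest $n^{-1/3}$-net of this class in $L^2\{N(0,I_p)\}$. Let $\hat G(\hat B_1^\top x)$ be the least squares fit from this net on $I_1$.
\item[S2.] Put $\hat w_i=\hat B_1^\top x_i$ and $\hat h=\Pi_{\hat G}f$, using a generalized inverse if necessary. For $\nu\le e^p$, independently draw $p\times d'$ frames $B^{(\nu)}$ orthogonal to $\hat B_1$. Their density relative to the uniform law is proportional to $e^{\hat H}$, where
\[
\hat H(B)=\sqrt{p/n}\sum_{i\in I_2}\{Y_i-\hat G(\hat w_i)\}\,\hat h(\hat w_i,B^\top x_i).
\]
\item[S3.] With $M_\nu=(\hat B_1,B^{(\nu)})$, compute
\[
\hat\mu_\nu=\frac1{n_3}\sum_{i\in I_3}Y_i\varphi(M_\nu^\top x_i),\qquad
\vartheta_\nu=2\Big(1+\frac1{n_3}\sum_{i\in I_3}Y_i^2\Big)\sqrt{\frac{(d+d')m(2\log\nu+\sqrt p)}{n_3}}.
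\]
Let $\hat q_a$ be the maximum over $\nu$ of the number of singular values of $\hat\mu_\nu$ exceeding $\vartheta_\nu$.
\end{enumerate}

Enumerate the specifications once and for all, and set $c_a=4(d+d')m+2/\beta$. The estimate $\hat q$ is the maximum of $\hat q_a$ over the longest initial segment with $\sum c_a\le\min(p,n)^{1/2}$. It is zero if that segment is empty.

\begin{theorem}\label{t2}
\begin{itemize}
\item[(I)] For every law of $(X,Y)$ with $X\sim N(0,I_p)$,
\[
P\{\hat q>\dim S_{E(Y|X)}\}\le\sqrt p\,e^{-\sqrt p}+n^{-1/2}EY^4.
\]
\item[(II)] Under model (\ref{model}) and Conditions A1--A3, if $\lambda>\lambda_j$, then $P(\hat q\ge q_1+j)\to1$ for every sequence of frames $(B_1,B_2)$.
\end{itemize}
\end{theorem}

\subsection{Unavoidable Underdetermination}

Let $P_g$ be the law of the sample from (\ref{model}) when the frame $(B_1,B_2)$ is uniformly distributed. The following is our main theorem.

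\begin{theorem}\label{t3}
Assume Conditions A1--A3 and $\lambda\notin\{\lambda_1,\ldots,\lambda_r\}$. Let $\cU$ be the range of $Q_\lambda$, let $k=\dim\cU$, and put $g'(w,u)=E_Vg(w,u,V)$. Then $P_g$ is contiguous to $P_{g'}$.

Consequently, let $\check q$ be any estimate whose probability of overdetermination tends to zero in the local model $(G,g')$, along every sequence of frames. Then $P_g(\check q\le q_1+k)\to1$.
\end{theorem}

Together, the two theorems give $P_g(\hat q=q_1+\rank Q_\lambda)\to1$, and no estimate that avoids overdetermination does better. For rotation-invariant estimates, which include the eigenvalue criteria mentioned in Section~1, the bound on $\check q$ holds for every sequence of frames.

The restriction $p=O(\sqrt n)$ cannot be relaxed in the contiguity statement. The values of $EY_n^2$ under $P_g$ and $P_{g'}$ differ by $C_n^2E(g-g')^2$. If $g\ne g'$ and $p/\sqrt n\to\infty$, this is of larger order than $n^{-1/2}$, so the sample second moment separates the two laws.

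\section{Examples}

The greatest maximizer is unique, so it inherits every symmetry of $\xi$. This often reduces (\ref{potential}) to diagonal matrices.

\medskip\noindent\textbf{Example 1.} For $r=1$,
\[
\lambda_1=\inf_{0<x<1}\frac{-x-\log(1-x)}{\xi(x)}.
\]
If $q_1=1$ and $g=G'(w)z$, then $\tilde g=0$ and $\lambda_1=\infty$. Lemma~\ref{l2} shows that this model is contiguous to a single-index model whenever $C_n=O(n^{-1/4})$, even for fixed $p$.

\medskip\noindent\textbf{Example 2.} Let $g=\sum_ja_j\cos z_j$ with $|a_1|\ge\cdots\ge|a_r|>0$. Sign changes show that $Q_\lambda$ is diagonal, and then $\xi(Q)=e^{-1}\sum_ja_j^2(\cosh Q_{jj}-1)$. On $(0,1)$ we have $\cosh x-1<-x-\log(1-x)$, and the ratio of the two sides tends to one at zero. Hence $\lambda_j=e/a_j^2$, whatever $G$ is.

\medskip\noindent\textbf{Example 3.} Let $g=\sin z_1\cos z_2$ and $E\nabla G(W)=0$. Then $Q_\lambda={\rm diag}(a,b)$ and $\xi=e^{-2}\sinh a\cosh b$. With $\kappa=\lambda e^{-2}$, the stationarity equations are
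\[
\kappa\cosh a\cosh b=\frac a{1-a},\qquad\kappa\sinh a\sinh b=\frac b{1-b}.
\]
Thus $a>0$ and $\lambda_1=0$. Let $a_*\approx0.6392$ solve $a\tanh a=1-a$.

If $b>0$, dividing the equations gives $a>a_*$. Multiplying them gives $\kappa^2=\upsilon(a)\upsilon(b)$, where $\upsilon(x)=2x/\{(1-x)\sinh2x\}$ increases from $1$. So $\kappa^2>\upsilon(a_*)=1/\sinh^2a_*$. If $b=0$, the second-order condition $\kappa\sinh a\le1$ gives $a\le a_*$, and the first equation then gives $\kappa\le1/\sinh a_*$. Therefore
\[
\lambda_2=e^2/\sinh a_*\approx10.81.
\]
If $z_1$ were a dominating index, Example~1 would give $e^2/\sinh1\approx6.29$. The difference is the price of knowing the first direction only in part.

\section{Concluding remarks}

On the scale $\sqrt{p/n}$, the identifiable dimension of a local model is a step function of the signal strength, with steps given by (\ref{potential}). Below a step, no choice of target matrix, ridge or penalty can remove underdetermination without causing overdetermination elsewhere.

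Several questions remain. The criterion takes exponential time, so it establishes the boundary but is not a practical algorithm. We do not treat $\lambda=\lambda_j$. When $\lambda_j$ is zero or infinite, the $j$th transition lies on another scale, which we do not locate. Normality is used throughout. The deletion argument may also be useful for global alternatives with $n\asymp p$ and for ranks of tensor data.

\section{Appendix: Proofs}

\subsection{Regularity Conditions}

\begin{itemize}
\item[A1.] $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent.
\item[A2.] $G$ and $g$ are fixed and infinitely differentiable. Each derivative of $G$ of positive order is bounded, and so is each derivative of $g$ that involves $z$. Each derivative of $g$ of positive order in $w$ alone is $O(1+|z|)$. The matrix $E\nabla G(W)\nabla G(W)^\top$ is nonsingular.
\item[A3.] $p\to\infty$, $p=O(\sqrt n)$ and $nC_n^2/p\to\lambda\in(0,\infty)$.
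\end{itemize}

\subsection{Proofs}

Write $t=C_n$, $\tau=\sqrt{p/n}$ and $h=\tilde g$. By A3,
\[
nt^2\sim\lambda p,\qquad pt^2=O(1),\qquad nt^4=O(1).
\]
Derivatives of $h$ are taken in $z$. They are bounded, and $|h|\le C(1+|z|)$. For $0\preceq Q\preceq I$, write $Z=\omega+(I-Q)^{1/2}N$ with $\omega\sim N(0,Q)$, and set
\[
\chi(W,\omega)=E\{\nabla h(W,Z)|W,\omega\},\quad K=E\{\nabla^2h(W,Z)|W,\omega\},\quad D(Q)=E\chi\chi^\top.
\]
Gaussian integration by parts gives, for symmetric $\Delta$,
\begin{equation}\label{deriv}
\nabla\xi(Q)=D(Q),\qquad\nabla^2\Phi_\lambda(Q)[\Delta,\Delta]=\lambda E\tr\{(K\Delta)^2\}-\tr[\{(I-Q)^{-1}\Delta\}^2].
\end{equation}
If $Q$ has range $\cU$, conditioning on $(W,\omega)$ is injective on square integrable functions of $(W,U)$. Indeed, in an eigenbasis of $Q$ it maps Hermite polynomials to nonzero multiples of Hermite polynomials.

Let $\|\phi\|_*=\sup_{m\ge2}m^{-3/2}\|\phi\|_{L^m}$. For a product of three variables, this norm is at most a constant times the product of their sub-Gaussian norms. Also, a sequence with bounded sub-exponential norm that tends to zero in probability tends to zero in $\|\cdot\|_*$.

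\begin{lemma}\label{l1}
Let $\phi_\theta$ be functions of one observation, continuous in a parameter $\theta$ that ranges over a bounded set of dimension $O(p)$. Suppose $\|\phi_\theta\|_*\le\sigma$ and $\|\phi_\theta-\phi_{\theta'}\|_*\le\sigma|\theta-\theta'|$. Let $\mathbb G(\theta)$ be the sum of $\phi_\theta-E\phi_\theta$ over the sample. Then
\[
E\sup_\theta|\mathbb G(\theta)|\le C\sigma\sqrt{np},\qquad E\sup_{|\theta-\theta'|\le\delta}|\mathbb G(\theta)-\mathbb G(\theta')|\le C\sigma\sqrt{\delta np}.
\]
\end{lemma}

\pf{Lemma~\ref{l1}} By the moment inequality of Lata{\l}a (1997), a centered sum of $n$ independent copies of $\phi$ has $L^m$ norm at most $C\|\phi\|_*(\sqrt{nm}+m^{3/2})$. A $2^{-j}$-net has at most $e^{Cpj}$ points. Take $m=Cpj$ and note that $p^{3/2}=O(\sqrt{np})$. The links at level $j$ of a chaining then contribute at most $C\sigma2^{-j}j^{3/2}\sqrt{np}$. Sum over all levels for the first bound, and over those with $2^{-j}\le C\delta$ for the second. \done

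\begin{lemma}\label{l2}
Assume A1, A2 and $nt^4=O(1)$. Uniformly in the frame, (\ref{model}) is mutually contiguous with
\begin{equation}\label{reduced}
Y=G(w)+t\bar g(w)+t\,h(w,z)+\varepsilon,
\end{equation}
where $(w,z)$ is obtained from $(B_1^\top X,B_2^\top X)$ by a deterministic rotation of $\R^{q_1+r}$.
\end{lemma}

\pf{Lemma~\ref{l2}} Use the rotation $\exp\big\{t\big(\begin{smallmatrix}0&T\\-T^\top&0\end{smallmatrix}\big)\big\}$. By Taylor's formula the two regression functions differ by at most $Ct^2(1+|w|+|z|)^2$. Given the covariates, the two response vectors are therefore normal with identity covariance, and the squared distance between their means has bounded expectation. \done

If $B_1$ is known in (\ref{reduced}), we can subtract $G+t\bar g$ and work in the orthogonal complement of $B_1$. Renaming $p-q_1$ as $p$, we obtain the \emph{residual experiment}
\begin{equation}\label{resid}
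y_i=t\,h(w_i,B^{*\top}x_i)+\varepsilon_i\quad(i\le n),\qquad S=\sqrt p\,B^*\Gamma^{1/2}+N.
\end{equation}
Here $w_i$ and $x_i$ are observed independent standard normal vectors, and $B^*$ is a uniform $p\times r$ frame. The observation $S$, with $\Gamma\succeq0$, is added to break symmetries. The posterior density is proportional to $e^{H(B)}$, where
\[
H(B)=\sum_i\ell_i(B^\top x_i)+\sqrt p\,\langle S,B\Gamma^{1/2}\rangle,\qquad\ell_i(z)=ty_ih(w_i,z)-\tfrac12t^2h(w_i,z)^2.
\]

\begin{lemma}\label{l3}
Add to (\ref{resid}) the observation $\sqrt{\kappa p}\,B^*B^{*\top}+N$, with $\kappa\ge0$. Twice the free energy converges to
\[
\max_{0\preceq Q\prec I}\{\Phi_\lambda(Q)+\tr(\Gamma Q)+\kappa|Q|^2\}.
\]
The limit is unchanged by $o(1)$ changes in the parameters.
\end{lemma}

\pf{Lemma~\ref{l3}} Given the covariates, we observe $\sqrt p\,s(B^*)+N$. By Lemma~\ref{l1}, the expected supremum of $|\langle s(B),s(B')\rangle-\zeta(B^\top B')|$ tends to zero, where $\zeta(R)=\lambda\xi(R)+\tr(\Gamma R)+\kappa|R|^2$. The log-likelihood is a Gaussian process whose mean and covariance are linear in this kernel. By Gaussian interpolation, a uniform change of size $\delta$ in the kernel changes the free energy by $O(\delta)$.

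The Hermite expansion of $h$ gives a uniformly convergent series $\zeta(R)=\sum_j\langle M_j,R^{\otimes j}\rangle$ with $M_j\succeq0$. So it suffices to treat the kernel given by its first $m$ terms. Apply (\ref{cmx}) to $\mathbf X=(\sqrt pB^*,\mathbf 1)$, with $\mathbf A$ chosen so that
\[
\langle\mathbf A\mathbf A^\top,\Theta^{\otimes m}\rangle=\sum_{j\le m}\langle M_j,\Theta_{11}^{\otimes j}\rangle\,\Theta_{22}^{m-j}.
\]
Here $\Theta_{11}$ is the leading $r\times r$ block and $\Theta_{22}$ is the last diagonal entry.

We check the hypotheses. Polar decomposition couples $\sqrt pB^*$ with a standard normal matrix at mean squared distance $O(1)$. The outputs of the linear channel for these two inputs have equal means and covariances, and relative entropy $O(1)$. Hence their entropies differ by $O(1)$, and
\[
\psi_0(\Lambda)=\tr\Lambda-\tfrac12\log\det(I+2\Lambda_{11}).
\]
Given $B^*$, $\mathsf F_p$ is $O(p^{-1/2})$-Lipschitz in the noise. By rotation invariance, its conditional mean depends on $B^*$ only through $2\langle\Lambda_{12},B^{*\top}\mathbf 1\rangle/\sqrt p$, which tends to zero in $L^2$. Finally, $\mathsf F_p$ is locally Lipschitz in $(\sqrt u,\Lambda^{1/2})$ with a constant bounded in $L^2$, because a Gaussian tensor of fixed order has injective norm $O(\sqrt p)$. This gives the required uniform concentration.

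The infimum of $\psi_0(\Lambda)-\langle\Theta,\Lambda\rangle$ is $-\infty$ unless $\Theta_{22}\le1$ and $\Theta_{11}\prec I$. In that case it is at most $\{\tr\Theta_{11}+\log\det(I-\Theta_{11})\}/2$, with equality at $\Theta=\Theta_{11}\oplus1$. The formula follows. \done

Let $F(\lambda,\Gamma)$ be the maximum of $\Phi_{\lambda,\Gamma}(Q)=\Phi_\lambda(Q)+\tr(\Gamma Q)$. Parts (a) and (c) of the next lemma have counterparts for tensor models in Chen et al. (2022, Proposition~3.9) and Chen and Issa (2025).

\begin{lemma}\label{l4}
\begin{itemize}
\item[(a)] $\Phi_{\lambda,\Gamma}$ has a greatest maximizer $Q(\lambda,\Gamma)$. It is nondecreasing and continuous from above in $(\lambda,\Gamma)$.
\item[(b)] Every maximizer satisfies
\begin{equation}\label{stat}
\lambda D(Q)+\Gamma=(I-Q)^{-1}-I.
\end{equation}
If $\cU$ is the range of $Q_\lambda=Q(\lambda,0)$, then $E_V\nabla_vh\equiv0$.
\item[(c)] Let $B$ be a posterior draw in (\ref{resid}) and $R=B^{*\top}B$. Every limit point of $ER$ is $\preceq Q(\lambda,\Gamma)$. If the maximizer $Q$ is unique and its range lies in that of $\Gamma$, then $R\to Q$ in $L^2$.
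\end{itemize}
\end{lemma}

\pf{Lemma~\ref{l4}} (a) For $\Delta\succeq0$, the increment $F(\lambda,\Gamma+\Delta)-F(\lambda,\Gamma)$ is the limit of $\tr\Delta-2p^{-1}I(B^*;\sqrt pB^*\Delta^{1/2}+N\,|\,{\rm data})$. By data processing it is nondecreasing in $(\lambda,\Gamma)$. Let $Q$ and $Q'$ be maximizers at $(\lambda,\Gamma)$ and $(\lambda',\Gamma')$, where $\lambda\le\lambda'$ and $\Gamma\prec\Gamma'$. For all small $\Delta\succeq0$,
\[
\tr(\Delta Q)\le F(\lambda,\Gamma+\Delta)-F(\lambda,\Gamma)\le F(\lambda',\Gamma')-F(\lambda',\Gamma'-\Delta)\le\tr(\Delta Q').
\]
So $Q\preceq Q'$. Limits of maximizers are maximizers, and letting $\Gamma'$ decrease proves (a).

(b) The gradient $\lambda D(Q)+\Gamma+I-(I-Q)^{-1}$ is negative semidefinite at a maximizer and vanishes on the range of $Q$. On the kernel of $Q$ it is positive semidefinite, so it is zero. For $\Gamma=0$ this makes the $v$-part of $\chi$ vanish, and injectivity gives the last claim.

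(c) The matrix $ER$ is symmetric, being the expected Gram matrix of the posterior mean. Apply (\ref{immse}) to the changes $\Gamma\to\Gamma+\delta\Delta$, $(1-\delta)\Gamma\to\Gamma$ and $\kappa=0\to\kappa=\delta$. Use Lemma~\ref{l3} and let $\delta\to0$. The first change gives $\limsup E\tr(\Delta R)\le\tr\{\Delta Q(\lambda,\Gamma)\}$ for all $\Delta\succeq0$. When the maximizer is unique, the other two give
\[
\liminf E\tr(\Gamma R)\ge\tr(\Gamma Q),\qquad\limsup E|R|^2\le|Q|^2.
\]
A limit point $\bar R$ of $ER$ thus satisfies $0\preceq\bar R\preceq Q$ and $\tr\{\Gamma(Q-\bar R)\}\le0$. The range condition forces $\bar R=Q$, and then $E|R-Q|^2\to0$. \done

\begin{lemma}\label{l5}
Let $\lambda\notin\{\lambda_1,\ldots,\lambda_r\}$, let $\cU$ be the range of $Q_\lambda$, and put $k=\dim\cU$ and $l=r-k$. There is $\gamma>0$ such that, for $\Gamma=\gamma I_k\oplus0$, the functional $\Phi_{\lambda,\Gamma}$ has a unique maximizer, of the form $Q=Q_1\oplus0$. At this $Q$ we have $K=K_u\oplus K_v$, and
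\begin{equation}\label{form}
\mathcal Q(b)=\tr\{b(I-Q)^{-1}b^\top\}-\lambda E\tr(K_vbKb^\top)
\end{equation}
is positive definite on $l\times r$ matrices $b$.
\end{lemma}

\pf{Lemma~\ref{l5}} By Lemma~\ref{l4}(b), at every matrix $Q_1\oplus0$ the matrix $K$ is block diagonal, and the gradient of $\Phi_{\lambda,\Gamma}$ vanishes outside the $uu$ block.

First take $Q=Q_\lambda=Q_1\oplus0$. The gradient of $\Phi_\lambda$ is zero there, so the Hessian (\ref{deriv}) is nonpositive on every $\Delta\succeq0$. With $\hat K_u=(I-Q_1)^{1/2}K_u(I-Q_1)^{1/2}$, this gives
\[
\lambda E|\alpha^\top\hat K_u\alpha|^2\le|\alpha\alpha^\top|^2
\]
for all matrices $\alpha$. Choose $\lambda'>\lambda$ such that $Q_{\lambda'}$ also has range $\cU$. Since $Q_\lambda\preceq Q_{\lambda'}$, the matrix $K_v$ at $\lambda$ is a conditional expectation of $K_v$ at $\lambda'$. The Hessian condition at $\lambda'$ and Jensen's inequality give
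\[
\lambda E|\alpha^\top K_v\alpha|^2\le(\lambda/\lambda')|\alpha\alpha^\top|^2.
\]
By the singular value decomposition, any matrix $c$ equals $\alpha_1\alpha_2^\top$ with $|\alpha_1\alpha_1^\top|=|\alpha_2\alpha_2^\top|=|c|$. By Cauchy--Schwarz,
\[
\lambda E\tr(K_vc\hat K_uc^\top)=\lambda E\langle\alpha_1^\top K_v\alpha_1,\alpha_2^\top\hat K_u\alpha_2\rangle\le\sqrt{\lambda/\lambda'}\,|c|^2.
\]
In the same way $\lambda E\tr(K_v\rho K_v\rho^\top)\le(\lambda/\lambda')|\rho|^2$. Writing $b=(c(I-Q_1)^{1/2},\rho)$ shows that $\mathcal Q$ is positive definite at $Q_\lambda$.

At $Q_\lambda$, the Hessian in a symmetric direction $\big(\begin{smallmatrix}0&c^\top\\c&\rho\end{smallmatrix}\big)$ equals $-\mathcal Q\{(\sqrt2c,\rho)\}$. It is therefore negative definite on these directions throughout a neighborhood of $Q_\lambda$. For small $\gamma$, the matrix $Q(\lambda,\Gamma)$ lies in that neighborhood by Lemma~\ref{l4}(a). Now let $Q_1$ denote its $uu$ block. Taylor's formula along the segment from $Q_1\oplus0$ forces $Q(\lambda,\Gamma)=Q_1\oplus0$. The form $\mathcal Q$ remains positive definite by continuity.

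Finally, choose $\gamma$ at which the convex function $\gamma\mapsto F(\lambda,\gamma I_k\oplus0)$ is differentiable. All maximizers then have $uu$ blocks of equal trace. They are all $\preceq Q_1\oplus0$, so they coincide. \done

The next lemma says that the error of the posterior mean cannot be guessed with subexponentially many tries.

\begin{lemma}\label{l6}
Assume the uniqueness and range conditions of Lemma~\ref{l4}(c), and let $\hat B$ be the posterior mean. Let $\pi$ be any data-dependent probability measure on $p\times d$ frames, with $d$ fixed. For every $\delta>0$ and every positive sequence $c_n\to0$, with probability tending to one,
\[
\pi\{M:|M^\top(B^*-\hat B)|>\delta\}\le e^{-c_np}.
\]
\end{lemma}

\pf{Lemma~\ref{l6}} Suppose this fails with probability at least $\alpha>0$ along a subsequence. Draw a list of $\lceil e^{c_np}\rceil$ frames from $\pi$, and let $\cF$ consist of the data and the list. With probability at least $\alpha/2$, some listed $M$ has an entry of $M^\top(B^*-\hat B)$ exceeding $\delta'=\delta/\sqrt{dr}$ in absolute value. Let $J$ record that frame, entry and sign, or record that none exists. Its entropy is $o(p)$. Moving one column of $\hat B$ by $\pm\delta'$ times one column of $M$ shows that
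\[
\mmse(B^*|\cF,J)\le\mmse(B^*|\cF)-\alpha\delta'^2/2=r-\tr Q-\alpha\delta'^2/2+o(1).
\]
For $S'=\sqrt{sp}\,B^*+N$ we have $I(B^*;S'|\cF,J)\ge I(B^*;S'|\cF)-o(p)$. By (\ref{immse}) and Lemma~\ref{l4}(c),
\[
\mmse(B^*|\cF,J)\ge\mmse(B^*|\cF,S')-o(1)\ge r-\tr Q(\lambda,\Gamma+sI)-o(1).
\]
For small $s$ this contradicts continuity from above. \done

\pf{Theorem~\ref{t1}} The first assertion is Lemma~\ref{l4}(a).

(I) By (\ref{stat}) and $D(Q)\preceq D(I)$, we have $\rank Q_\lambda\le\rank D(I)$. Conversely, let $\cU$ be the range of $Q_\lambda$ for all large $\lambda$. Comparison with $sI$, $s<1$, shows that $\xi(Q_\lambda)\to Eh^2$ as $\lambda\to\infty$. But $\xi(Q_\lambda)\le E(E_Vh)^2$. So $h=E_Vh$ and $\rank D(I)\le\dim\cU$.

(II) Note that $E_V(Vh)=E_V\nabla_vh$. Necessity follows from Lemma~\ref{l4}(b) at any $\lambda<\lambda_j$. For sufficiency, (\ref{deriv}) shows that $\Phi_\lambda$ is strictly concave for small $\lambda$. Its maximizer among the matrices $Q_1\oplus0$ has zero gradient, by (\ref{stat}) for $E_Vh$ and by the hypothesis. It is thus the global maximizer. \done

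\pf{Theorem~\ref{t3}} We may assume $l=r-k\ge1$. The function $g'$ has the same $\bar g$ as $g$, and $\Pi_Gg'=E_Vh=:h'$. Apply Lemma~\ref{l2} to both models, and reveal $B_1$ and $S$, with $\Gamma$ and $Q=Q_1\oplus0$ as in Lemma~\ref{l5}. It suffices to prove contiguity of the residual experiment for $h$ to that for $h'$. Their likelihood ratio is $\cZ/\cZ'$, where
\[
\cZ=\int e^{H(B)}dB,\qquad\cZ'=\int e^{H'(A)}dA.
\]
The integrals are over uniform $p\times r$ and $p\times k$ frames, and $H'$ is built from $h'$. We show that $\cZ/\cZ'=O_P(1)$ when the data come from $h$, which implies contiguity.

\medskip\noindent{\it Step 1. Deleting the hidden directions.}
Write $B^*=(A^*,B_v^*)$. By rotation invariance we may take $B_v^*$ to be the last $l$ coordinate vectors. Then $x_i=(x_i^0,v_i)$, and we put $u_i^*=A^{*\top}x_i$. The \emph{deleted data} are the $(w_i,x_i^0,y_i)$ and the first $p-l$ rows of $S$. The last $l$ rows $S^1$ of $S$ are independent noise. Let $\cG$ be generated by the deleted data and $A^*$. Let $\cZ_0$ and $\cZ_0'$ be the two integrals above, taken over frames in $\R^{p-l}$ padded with zeros. They are functions of the deleted data. We shall prove
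\begin{equation}\label{three}
\cZ/\cZ_0=O_P(1),\qquad\cZ_0/\cZ_0'=O_P(1),\qquad\cZ_0'/\cZ'=O_P(1).
\end{equation}
Comparing systems that differ by a few coordinates is the cavity method of spin glass theory (Aizenman et al., 2003). Here the coordinates are chosen to be the hidden directions, so that the deleted data nearly follow the smaller model.

Indeed, given $(A^*,w_i,x_i^0)$, the law of $y_i$ is a normal location mixture. Its chi-squared divergence from $N\{th'(w_i,u_i^*),1\}$ is $Ee^{t^2\zeta\zeta'}-1$, where $\zeta,\zeta'$ are independent copies of $h(w_i,u_i^*,V)-h'(w_i,u_i^*)$. These are centered and uniformly sub-Gaussian, so the divergence is $O(t^4)=O(1/n)$. The joint law of $A^*$ and the deleted data is therefore contiguous to that in the residual experiment for $h'$ in dimension $p-l$.

In that experiment $\cZ_0/\cZ_0'$ is a likelihood ratio, with mean one. This proves the middle claim of (\ref{three}). Its functional is the restriction of $\Phi_{\lambda,\Gamma}$ to $uu$ blocks, with unique maximizer $Q_1$. Let $\hat A$ be its posterior mean, evaluated at the deleted data. By Lemma~\ref{l4}(c) and contiguity, $\hat A^\top\hat A\to Q_1$ in probability. The conclusion of Lemma~\ref{l6} for $A^*-\hat A$ carries over as well.

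\medskip\noindent{\it Step 2. A set that carries the posterior.}
A uniform frame can be written
\[
B=\binom{B_0(I-b^\top b)^{1/2}}{b},
\]
where $B_0$ is a uniform frame in $\R^{p-l}$, independent of the $l\times r$ matrix $b$. The density of $b$ is proportional to $\det(I-b^\top b)^{(p-l-r-1)/2}$, and so is at most
\begin{equation}\label{prior}
Cp^{lr/2}e^{-p|b|^2/2}.
\end{equation}
For $0\preceq\Sigma\preceq I/2$, define
\[
\bar H(B,\Sigma)=\sum_iE_N\ell_i\{(I-\Sigma)^{1/2}B^\top x_i+\Sigma^{1/2}N\}+\sqrt p\,\langle S,B(I-\Sigma)^{1/2}\Gamma^{1/2}\rangle,
\]
and put $\Psi=\nabla_\Sigma\bar H$ and $\Xi(B_0,b)=\bar H(B_0,b^\top b)-H(B_0)$.

Substitute (\ref{resid}) for $y_i$, and differentiate the Gaussian smoothing by the heat equation. Each of $H$ and $\Psi$ is then $t$ times a centered sum, plus $t^2$ times a sum, plus a term involving $S$ that is $O_P(p)$-Lipschitz. The summands and their difference quotients are bounded by products of at most three sub-Gaussian variables. By Lemma~\ref{l1}, $H$ and $\Psi$ are uniformly $O_P(p)$, and they oscillate by $o_P(p)$ over distances $o(1)$.

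At $z_i^*=B^{*\top}x_i$ we have $\nabla\ell_i=t\varepsilon_i\nabla h$ and $\nabla^2\ell_i=t\varepsilon_i\nabla^2h-t^2\nabla h\nabla h^\top$. Hence
\[
\Psi(B^*,0)=-\tfrac12p\{\lambda D(I)+\Gamma\}+o_P(p).
\]
The same holds at a draw $B$ from the full posterior, since $(B,{\rm data})$ has the law of $(B^*,{\rm data})$. For this draw, Lemma~\ref{l4}(c) gives $b\to0$ and $A^{*\top}B_0\to(Q_1,0)$ in probability. As $|B-B_0|\le C|b|$, we obtain
\begin{equation}\label{radial}
\Xi(B_0,b)=-\tfrac12p\tr[b\{\lambda D(I)+\Gamma\}b^\top]+o_P(p)|b|^2.
\end{equation}

We also claim that $\hat A^\top B_0\to(Q_1,0)$. Let $\pi(dB_0)=e^{H(B_0)}dB_0/\cZ_0$, which depends only on the deleted data. Choose $\delta_n\to0$ so slowly that $\{|b|\le\delta_n\}$ has prior and posterior mass tending to one. Then choose $c_n\to0$, with $c_np\to\infty$, such that $|H(B)-H(B_0)|\le c_np/3$ on this set with probability tending to one. On that event, for any set $\mathcal A$, the posterior mass of $\{|b|\le\delta_n,B_0\in\mathcal A\}$ is at most $2e^{2c_np/3}\pi(\mathcal A)$. Lemma~\ref{l6} now gives $B_0^\top(A^*-\hat A)\to0$, which proves the claim.

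Enlarging $\delta_n\to0$ if necessary, define $\mathcal B$ as the set of $(B_0,b)$ such that
\[
|b|\le\delta_n,\qquad|A^{*\top}B_0-(Q_1,0)|\le\delta_n,\qquad|\hat A^\top B_0-(Q_1,0)|\le\delta_n,
\]
and the remainder in (\ref{radial}) is at most $\delta_np|b|^2$. This set is $\cG$-measurable, and $\cZ\le2\int_{\mathcal B}e^H$ with probability tending to one.

\medskip\noindent{\it Step 3. Integrating out the deleted coordinates.}
Put $z_i=(I-b^\top b)^{1/2}B_0^\top x_i^0$ and $\chi_i=\chi\{w_i,(\hat A^\top x_i^0,0)\}$, with $\chi$ defined at $Q$. We have the exact decomposition
\begin{equation}\label{decomp}
H(B)=H(B_0)+\Xi(B_0,b)+\sum_i\Delta_i(v_i)+\langle b,\eta\rangle,
\end{equation}
where
\begin{align*}
\Delta_i(v)&=\ell_i(z_i+b^\top v)-E_V\ell_i(z_i+b^\top V)-ty_iv^\top b\chi_i,\\
\eta&=t\sum_iy_iv_i\chi_i^\top+\sqrt p\,S^1\Gamma^{1/2}.
\end{align*}
The matrix $\eta$ does not depend on $B$. We separate it because it will be bounded in probability, rather than through an exponential moment.

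Let $m_i=1+|y_i|+|u_i^*|$. We work on the $\cG$-measurable event where $\max m_i\le\log n$ and $\max t|x_i^0|\le C$, whose probability tends to one. Also $\sum m_i^C=O_P(n)$ for each fixed $C$, and $\sup_B\sum|z_i|^2=O_P(n)$.

Given $\cG$, the $v_i$ are independent. Their densities $\varrho_i$ relative to the standard normal law are proportional to $\exp\ell_i(u_i^*,\cdot)$. Write $h_i^*=h(w_i,u_i^*,\cdot)$. Since $|\ell_i(u_i^*,v)|\le Ctm_i^2(1+|v|)^2$ and $t\max m_i^2\to0$,
\begin{equation}\label{dens}
\varrho_i=1+ty_i(h_i^*-E_Vh_i^*)+O(t^2m_i^4)\quad\mbox{in }L^4\{N(0,I_l)\}.
\end{equation}
Lemma~\ref{l4}(b) gives $E_V(Vh_i^*)=0$, so $E(v_i|\cG)=O(t^2m_i^4)$. The conditional mean of $\eta$ is thus $O_P(nt^3)=O_P(\sqrt p)$, and its conditional variance is $O_P(p)$. Hence
\begin{equation}\label{eta}
|\eta|=O_P(\sqrt p).
\end{equation}

The first three derivatives of $\ell_i$ at $z_i+b^\top v$ are bounded by $Ct(m_i+t|v|)$. Therefore $|\Delta_i(v)|\le Ctm_i|b|(1+|v|)^2$, and in Gaussian $L^2$,
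\[
\Delta_i(v)=v^\top b\{\nabla\ell_i(z_i)-ty_i\chi_i\}+\tfrac12\langle vv^\top-I,\,b\nabla^2\ell_i(z_i)b^\top\rangle+O(tm_i|b|^3).
\]
As $E_V\Delta_i=0$, expanding the exponential and using (\ref{dens}) gives
\[
\log E\{e^{\Delta_i(v_i)}|\cG\}\le ty_iE_V(h_i^*\Delta_i)+\tfrac12E_V\Delta_i^2+O(t^3m_i^C|b|).
\]
In the first term, the part of $\Delta_i$ linear in $v$ contributes zero. For the quadratic part, use $E_V\{(VV^\top-I)h_i^*\}=E_V\nabla_v^2h_i^*$. Moreover, $\nabla^j\ell_i(z_i)=ty_i\nabla^jh(w_i,z_i)+O\{t^2(1+|z_i|)\}$ for $j=1,2$. Summing over $i$, the right side becomes
\[
\frac{t^2}2\sum_iy_i^2\Big[\langle E_V\nabla_v^2h_i^*,\,b\nabla^2h(w_i,z_i)b^\top\rangle+|b\{\nabla h(w_i,z_i)-\chi_i\}|^2\Big]+O_P(\sqrt p\,|b|+p|b|^3),
\]
uniformly in $B$. The bracket is a quadratic form in $b$ with bounded Lipschitz coefficients. At a cost $o_P(p)|b|^2$, we may replace $y_i^2$ by $\varepsilon_i^2$ and then replace the averages of the coefficients by expectations. The latter step uses Lemma~\ref{l1}, uniformly over $B_0(I-b^\top b)^{1/2}$ and over all possible values of $\hat A$.

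On $\mathcal B$, the limiting covariance of $z_i$ with $u_i^*$ is $(Q_1,0)^\top$. The limiting joint law of $z_i$ and $(\hat A^\top x_i^0,0)$ is that of $(Z,\omega)$. The two expectations therefore tend to $E\tr(K_vbKb^\top)$ and $\tr[b\{D(I)-D(Q)\}b^\top]$. Add (\ref{radial}), so that $D(I)$ cancels, and use (\ref{stat}). Uniformly on $\mathcal B$,
\begin{equation}\label{key}
\Xi+\sum_i\log E\{e^{\Delta_i(v_i)}|\cG\}\le\frac p2|b|^2-\frac p2\mathcal Q(b)+o_P(p)|b|^2+O_P(\sqrt p)|b|.
\end{equation}

By Lemma~\ref{l5} there is $c>0$ with $\mathcal Q(b)\ge6c|b|^2$. From (\ref{decomp}),
\[
\int_{\mathcal B}e^H\le e^{|\eta|^2/(4cp)}\int_{\mathcal B}\exp\Big\{H(B_0)+\Xi+\sum_i\Delta_i(v_i)+cp|b|^2\Big\}.
\]
The first factor is $O_P(1)$ by (\ref{eta}). By (\ref{prior}) and (\ref{key}), with probability tending to one, the conditional expectation of the last integral given $\cG$ is at most
\[
C\cZ_0\,p^{lr/2}\int_{\R^{l\times r}}\exp\{-cp|b|^2+O_P(\sqrt p)|b|\}\,db=O_P(1)\,\cZ_0.
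\]
The conditional Markov inequality proves the first claim of (\ref{three}).

\medskip\noindent{\it Step 4. The denominator.}
Decompose a $p\times k$ frame $A$ into $(A_0,b)$ in the same way, and use (\ref{decomp}) for $H'$ with $\chi_i$ replaced by zero. Let $A_0$ have density $e^{H'(A_0)}/\cZ_0'$. Independently, let $b$ have its prior law conditioned on $|b|\le1/2$. This law is symmetric, and $E|b|^2=O(1/p)$. By Jensen's inequality, $\log(\cZ'/\cZ_0')+o(1)$ is at least the average of $H'(A)-H'(A_0)$ under this product law.

The average of the term $\langle b,\eta\rangle$ is zero. The term $\Xi$ is uniformly $O_P(p)|b|^2$ by the bound on $\Psi$, so its average is $O_P(1)$. The average $\bar\Delta_i$ of $\Delta_i$ is a $\cG$-measurable function with $E_V\bar\Delta_i=0$. Its first-order part cancels by symmetry, so $|\bar\Delta_i(v)|\le Ctm_i(1+|v|)^3/p$. By (\ref{dens}), $\sum\bar\Delta_i(v_i)$ has conditional mean $O_P(nt^2/p)=O_P(1)$ and conditional variance $o_P(1)$. This proves the last claim of (\ref{three}), and hence contiguity.

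Finally, the model $(G,g')$ has structural dimension at most $q_1+k$. So $P_{g'}(\check q>q_1+k)\to0$, and the same holds under $P_g$. \done

\pf{Theorem~\ref{t2}}

\noindent{\it Proof of Part (I).} Let $\mu(M)=E\{Y\varphi(M^\top X)\}$. Up to a constant factor, its columns are $M^\top$ times the vectors $E[Y\{X\psi_i(M^\top X)-\nabla_x\psi_i(M^\top X)\}]$. Integration by parts along any direction orthogonal to $S_{E(Y|X)}$ shows that these vectors lie in $S_{E(Y|X)}$. So $\rank\mu(M)\le q$ for every frame $M$.

Condition on the list. Let $\zeta_i$ be a fixed entry of $\pm Y_i\varphi(M_\nu^\top x_i)$, so that $|\zeta_i|\le|Y_i|$. The inequality $e^{x-x^2}\le1+x+x^2$ gives the standard self-normalized bound $E\exp\{\theta(\zeta_i-E\zeta_i)-\theta^2(Y_i^2+EY^2)\}\le1$. Apply Markov's inequality with $\theta^2=(2\log\nu+\sqrt p)/n_3$, and take a union bound over entries, signs and $\nu$. By Chebyshev's inequality, $EY^2\le1+n_3^{-1}\sum_{I_3}Y_i^2$ except with probability $EY^4/n_3$. We conclude that
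\begin{equation}\label{dev}
|\hat\mu_\nu-\mu(M_\nu)|\le\vartheta_\nu\quad\mbox{for all }\nu,
\end{equation}
except with probability $c_a(e^{-\sqrt p}+EY^4/n)$. On (\ref{dev}) we have $\hat q_a\le q$. Summing over the specifications used proves (I).

\medskip\noindent{\it Proof of Part (II).} By Lemma~\ref{l2} we may work in model (\ref{reduced}), whose frame we again call $(B_1,B_2)$. Every fixed specification is used for large $n$. Take $d=q_1$, $d'=r$, and $L$ so large that $G$ belongs to the class in S1. Choose $\beta$ with $\lambda_0=(1-2\beta)\lambda>\lambda_j$. Write $Q_{\lambda_0}=Q_1\oplus0$, where $Q_1\succ0$ has size $k\ge j$.

\medskip\noindent{\it Step 1. The pilot fit.}
The net in S1 has log-cardinality at most $(p+n^{1/6})\log^Cn$. This follows from the usual entropy bound for smooth functions on a ball of radius $\log n$. Its members and the regression function have bounded sub-Gaussian norms. For a member at $L^2$ distance $s$ from the regression function, the excess squared loss therefore satisfies Bernstein's condition with variance $C(s^2\log n+1/n)$ and scale $C\log n$. A union bound shows that $e_n=t+\|\hat G(\hat B_1^\top X)-G(B_1^\top X)\|_{L^2}$ satisfies
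\[
e_n^2=O_P\{(p/n+n^{-2/3})\log^Cn\}=o_P(\tau).
\]
We condition on $I_1$. It suffices to treat deterministic pilots with $e_n^2=o(\tau)$, and we may pass to subsequences.

For a unit vector $\alpha\perp\hat B_1$, integration by parts gives
\[
E[\{G(W)-\hat G(\hat B_1^\top X)\}\{\alpha^\top X\nabla G(W)-\partial_\alpha\nabla G(W)\}]=E(\nabla G\nabla G^\top)B_1^\top\alpha,
\]
where $W=B_1^\top X$. So $|B_1^\top\alpha|\le Ce_n$, and $|\hat B_1-B_1O_n|\le Ce_n$ for some orthogonal $O_n$. Along a subsequence $O_n$ converges. We absorb it into $(G,g,B_1)$, which leaves $\xi$ unchanged, and choose $f$ and $\psi$ below for the limiting rotation. There is then an orthogonal $p\times p$ matrix $\mathcal R$ with $\mathcal RB_1=\hat B_1$ and $|\mathcal R-I|\le Ce_n$. Since second derivatives are bounded, $\nabla\hat G-\nabla G\to0$ locally uniformly.

\medskip\noindent{\it Step 2. Good candidates have large singular values.}
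Call a frame $B\perp B_1$ \emph{good} if $|B_2^\top B-Q_{\lambda_0}|\le\delta_0$. We claim that there are $\psi$, $\delta_0>0$ and $c_0>0$ such that, for large $n$ and every good $B$, the $(q_1+k)$th singular value of $\mu(M)$ at $M=(\hat B_1,\mathcal RB)$ is at least $c_0t$.

Let $EZZ'^\top=Q_{\lambda_0}$. The components of $\nabla G(W)$ are linearly independent by A2. Those of $E\{\nabla_uh(W,Z)|W,Z'\}$ are linearly independent too. Indeed, by injectivity a relation among them would be a relation among the components of $E_V\nabla_uh$, contradicting (\ref{stat}). The two groups are orthogonal by (\ref{proj}). Hence the dictionary contains functions $\psi$ for which
\[
\mathsf M=E\Big\{\binom{\nabla G(W)}{\nabla_uh(W,Z)}\psi(W,Z')^\top\Big\}
\]
has rank $q_1+k$. Put $\Omega=M^\top(B_1,B_2)$, which is within $\delta_0+o(1)$ of $I\oplus Q_{\lambda_0}$. Up to a constant factor, integration by parts gives
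\[
\mu(M)=\Omega\,(I_{q_1}\oplus tI_r)\Big[E\Big\{\binom{\nabla G}{\nabla h}\psi(M^\top X)^\top\Big\}+O(t)\Big].
\]
Eliminate the lower left block of $\Omega$ by a row operation close to the identity, and keep the first $q_1+k$ rows. The result is $I_{q_1}\oplus tI_k$ times a matrix that tends to $(I\oplus Q_1)\mathsf M$ as $n\to\infty$ and $\delta_0\to0$. This proves the claim.

\medskip\noindent{\it Step 3. The sampler is close to the posterior.}
Fix $\delta>0$. By cutting off $g$ outside a large ball, choose $f$ in the dictionary with $|\nabla_z(f-\sqrt\lambda g)|\le\delta(1+|w|+|z|)$. Put $G_t=G+t\bar g$ and $y_i=Y_i-G_t(w_i)$. We first show that
\begin{equation}\label{close}
\sup_{B\perp B_1}\Big|\hat H(\mathcal RB)-\tau\sum_{i\in I_2}y_i(\Pi_Gf)(w_i,B^\top x_i)\Big|=o_P(p).
\end{equation}
Split the residual in $\hat H$ as $y_i+\{G_t(w_i)-\hat G(\hat w_i)\}$.

In the first part, Lemma~\ref{l1} lets us replace $\mathcal RB$ by $B$. The function $\hat h(\hat w,\cdot)-(\Pi_Gf)(w,\cdot)$ is centered in $z$, and its Lipschitz constant is bounded and tends to zero in probability. So Lemma~\ref{l1} applies to its product with $y$, with $\sigma=o(1)$. These two replacements change the mean by $o(n\tau t)=o(p)$.

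In the second part, $G_t(w)-\hat G(\hat w)$ is sub-Gaussian and tends to zero in probability. The fluctuation is again $o_P(p)$. For the mean, put $z=B^\top X$ and $\hat z=(\mathcal RB)^\top X$, and write
\[
G_t(w)-\hat G(\hat w)=(G_t-\hat G)(w)+\nabla\hat G(\hat w)^\top(w-\hat w)+O(|w-\hat w|^2).
\]
The first term has $L^2$ norm $O(e_n)$. It is orthogonal to $\hat h(w,z)$, which is within $O(e_n)$ of $\hat h(\hat w,\hat z)$ in $L^2$. The second term is orthogonal to $\hat h(\hat w,\hat z)$, because $E(w-\hat w|\hat w,\hat z)$ is linear and $\hat h=\Pi_{\hat G}f$. The mean is therefore $O(n\tau e_n^2)=o(p)$, proving (\ref{close}).

Let $H$ belong to the residual experiment on $I_2$, whose signal strength is $\lambda_0$, with $\Gamma=\gamma I$. Choose $0<\gamma\le\delta$ such that the maximizer is unique and within $\delta_0/2$ of $Q_{\lambda_0}$. This is possible by Lemma~\ref{l4}(a) and the differentiability argument in Lemma~\ref{l5}. By Lemma~\ref{l4}(c), the posterior mass of the good frames tends to one.

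The term of $H$ involving $S$ is at most $C\sqrt\gamma\,p$ in absolute value, with probability tending to one. By Lemma~\ref{l1}, the term $t^2\sum h^2/2$ is constant in $B$ up to $o_P(p)$. The same lemma, with $\sigma\le C\delta$, shows that replacing $\tau\Pi_Gf$ by $th$ in (\ref{close}) costs at most $C\delta p$ in expected supremum. Hence, with probability at least $1-C\sqrt\delta-o(1)$, the difference $\hat H(\mathcal RB)-H(B)$ is within $C\sqrt\delta\,p$ of a constant for all $B$. Here $C$ does not depend on $\delta$.

\medskip\noindent{\it Step 4. Conclusion.}
On these events, each draw in S2 equals $\mathcal RB$ for a good $B$ with probability at least $e^{-2C\sqrt\delta p}/2$. With conditional probability tending to one, such a draw occurs at an index with $\log\nu\le3C\sqrt\delta\,p$. Its threshold satisfies $\vartheta_\nu\le C'\delta^{1/4}t$ with probability tending to one, where $C'$ does not depend on $\delta$. For small $\delta$ this is less than $c_0t/2$. Step~2 and (\ref{dev}) then give $\hat q\ge q_1+k\ge q_1+j$. Letting $\delta\to0$ completes the proof. \done

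\bigskip
\leftline{\large\bf References}

\begin{description}
\item Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. {\it Physical Review B}, {\bf 68}, 214403.

\item Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. and Zdeborov\'a, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. {\it Advances in Neural Information Processing Systems}, {\bf 31}.

\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\it Proceedings of the National Academy of Sciences}, {\bf 116}, 5451--5460.

\item Chen, H.-B. and Issa, V. (2025). Differentiability and overlap concentration in optimal Bayesian inference. Preprint.

\item Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. {\it Annales Henri Lebesgue}, {\bf 5}, 1161--1189. arXiv:2104.05360.

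\item Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. {\it The Annals of Statistics}, {\bf 30}, 455--474.

\item Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.

\item El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. {\it The Annals of Statistics}, {\bf 48}, 863--885.

\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Transactions on Information Theory}, {\bf 51}, 1261--1282.

\item Guo, X., Wang, T. and Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it Journal of the Royal Statistical Society: Series B}, {\bf 78}, 1013--1035.

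\item Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

\item Jagannath, A., Lopatto, P. and Miolane, L. (2020). Statistical thresholds for tensor PCA. {\it The Annals of Applied Probability}, {\bf 30}, 1910--1933.

\item Krzakala, F., Mergny, P. and Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

\item Lata{\l}a, R. (1997). Estimation of moments of sums of independent real random variables. {\it The Annals of Probability}, {\bf 25}, 1502--1513.

\item Li, K. C. (1991). Sliced inverse regression for dimension reduction. {\it Journal of the American Statistical Association}, {\bf 86}, 316--327.

\item Luo, W. and Li, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. {\it Biometrika}, {\bf 103}, 875--887.

\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\it The Annals of Statistics}, {\bf 41}, 1204--1231.

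\item Skeja, A., Guti\'errez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

\item Tan, F. and Zhu, L. X. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. {\it The Annals of Statistics}, {\bf 47}, 1960--1994.

\item Troiani, E., Dandi, Y., Defilippis, L., Zdeborov\'a, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

\item Xia, Q., Xu, W. and Zhu, L. X. (2015). Consistently determining the number of factors in multivariate volatility modelling. {\it Statistica Sinica}, {\bf 25}, 1025--1044.

\item Zhu, L. X., Miao, B. Q. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. {\it Journal of the American Statistical Association}, {\bf 101}, 630--643.

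\item Zhu, X., Wang, T. and Zhu, L. X. (2016). Dimensionality determination: a thresholding double ridge ratio criterion. arXiv:1608.04457.
\end{description}

\end{document}
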